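# Two Trajectories Certify the Safety of Monotone Flows with a Margin: Optimal Sample Complexity and a Step-size Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much data is needed to verify the infinite-horizon safety of an unknown system obtained by sampling a cooperative differential equation. The state set is $[0,1]^n$, the speed is at most $M$, the initial and disturbance sets are boxes, and the unsafe set is the union of an upper-closed and a lower-closed set. The experimenter can push the disturbance beyond its bounds so as to add a drift $\varepsilon$ to every state. We prove that two such *stressed* trajectories, of duration at least $(6n/\varepsilon)\ln(4M/\varepsilon)$, bound every admissible trajectory for all time. Two trajectories of length linear in $n$ therefore certify every system that is safe with margin $\varepsilon$, and a randomized version yields an explicit barrier certificate. No known Lipschitz constant, contraction, irreducibility, or tail assumption is needed. For $n\ge6$, $M\ge200\varepsilon$ and sampling period $h\le1/(4M)$, we show that the sample complexity is $\Theta\big(\frac{n}{\varepsilon h}\ln\frac M\varepsilon\big)$, even for adaptive randomized algorithms with a simulator. Monotonicity alone does not give this bound. For monotone Euler discretizations with suitable fixed speed and Lipschitz bounds, the linear dependence on $n$ persists when the step is a small multiple of $\varepsilon$, whereas $2^{\Omega(n)}$ samples are necessary when it is a large multiple.

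**Keywords:** Safety Verification · Sample Complexity · Barrier Certificates · Monotone Systems

## 1 Introduction

A safety guarantee concerns all future times, while an experiment lasts a finite time. When a model is available, barrier certificates close this gap by induction [1]. When only data are available, the inductive condition must be inferred from samples, and the usual covering arguments require exponentially many of them in the state dimension $n$. Monotone systems [2, 3] are a natural place to look for an exception, because one sample bounds the dynamics on a whole order interval. Existing methods for these systems fall into two groups.

*Simulator-based* methods query the transition map on a partition of the state set. Saoud et al. [4] construct data-driven abstractions whose conservativeness is controlled by the grid size. Alavi, Zamani and Jafarpour [5] learn monotone neural certificates for systems with thousands of states. Their algorithm uses $O(n)$ queries under assumptions on the partition, and its guarantee is conditional on successful termination.

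*Trajectory-based* methods use the fact that a trajectory which falls below its own past generates an invariant set [6, 7]. Galarza-Jimenez, Zamani and Jafarpour [8] turn trajectories into *dominance functions* and combine these into barrier certificates. Two trajectories suffice in each of their examples. Their completeness theorem, however, uses all trajectories from the initial set, and their finite-data theorems assume that the collected trajectories have compact or dominating tails. The general bound known to us on the length of a self-dominating trajectory is the pigeonhole bound of Sadraddini and Belta [6, Lemma 3], of order $\varepsilon^{-n}$ for a safety margin $\varepsilon$. These results do not say whether a small amount of data always suffices.

Both examples in [8] are discretizations of cooperative differential equations. For such equations, Hirsch [9] proved that, under irreducibility, almost every bounded solution approaches the set of equilibria. That theorem gives no time bound. Exceptional solutions can have arbitrary dynamics [10], and transient oscillations in cooperative rings can last exponentially long in $n$ [11].

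**Contributions.** We consider sampled cooperative flows with bounded speed, box initial and disturbance sets, unsafe sets of the form used in [8, Theorem 2], and an input that raises every state (Assumptions 1–3).

First, we prove that two trajectories of duration $O\big(\frac n\varepsilon\ln\frac{4M}\varepsilon\big)$, collected under a disturbance that exceeds its bounds by $\varepsilon$, dominate all admissible trajectories forever (Theorem 1). If the stress is chosen at random and released at the last step, the dominating tail assumed in [8] occurs with high probability. Hence two dominance functions certify every system that is safe with margin $\varepsilon$ (Theorem 2). The offset of a monotone feedback can be tuned with $O(\log(1/\varepsilon))$ trajectories, provided some offset is safe with margin $3\varepsilon$ (Theorem 3).

Second, for $n\ge6$, $M\ge200\varepsilon$ and $hM\le1/4$, we prove a matching lower bound, including the logarithm (Theorem 4). In this range, unrestricted access to a simulator improves on two constant-input experiments by at most a constant factor in the worst case.

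Third, we locate where the guarantee ends. For monotone Euler maps with suitable fixed speed and Lipschitz bounds, the sample complexity changes from linear to exponential in $n$ when the step size is of order $\varepsilon$ (Theorem 5).

## 2 Notation and Preliminaries

Vectors are ordered componentwise, $[x,y]$ is an order interval, and $[i;j]$ is an interval of integers. We write $\mathbf 1$ for a vector of ones, $\|\cdot\|$ for the infinity norm, and $s^+=\max\{s,0\}$. A subset of $\mathcal X$ is *upper-closed* (*lower-closed*) if it contains every point of $\mathcal X$ above (below) each of its points.

### 2.1 Monotone Systems and Cooperative Flows

We follow the terminology of [8].

**Definition 1 (Monotone System).** A system $\mathfrak S=(\mathcal X,\mathcal X_0,\mathcal W,f)$ has the trajectories $\mathbf x(k+1)=f(\mathbf x(k),\mathbf w(k))$ with $\mathbf x(0)\in\mathcal X_0$ and $\mathbf w(k)\in\mathcal W$. It is *state and input monotone* (SIM) if $x\le x'$ and $w\le w'$ imply $f(x,w)\le f(x',w')$.

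**Definition 2 (Robust Safety).** The system is *robustly safe* if no trajectory meets the unsafe set $\mathcal X_u$. A *robust barrier certificate* (RBC) is a function $\mathbb B:\mathcal X\to\mathbb R$ such that $\mathbb B\le0$ on $\mathcal X_0$, $\mathbb B>0$ on $\mathcal X_u$, and $\mathbb B(f(x,w))\le\mathbb B(x)$ on $\mathcal X\times\mathcal W$.

The existence of an RBC implies robust safety.

**Definition 3 (Cooperative Field).** A vector field $F(x,w)$ is *cooperative* if $F_i(x,w)\le F_i(x',w')$ whenever $x\le x'$, $x_i=x_i'$ and $w\le w'$.

We use the classical Kamke–Müller comparison principle [2, Chapter 3].

**Lemma 1 (Comparison).** *Let $F(\cdot,w)$ be Lipschitz and cooperative on a box. Let $y,z$ be absolutely continuous curves in the box with $\dot y\le F(y,w)$ and $\dot z\ge F(z,w)$ almost everywhere. If $y(0)\le z(0)$, then $y(t)\le z(t)$ for $t\ge0$.*

In particular, sampling a cooperative flow gives a SIM system.

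### 2.2 Problem Formulation

Fix a margin $\varepsilon>0$, a sampling period $h>0$ and a speed bound $M\ge\varepsilon$.

**Assumption 1 (Specification).** We have $\mathcal X=[0,1]^n$, $\mathcal X_0=[\underline x_0,\overline x_0]$ and $\mathcal W=[\underline w,\overline w]\subset\mathbb R^p$. The unsafe set is $\mathcal X_u=\mathcal X_u^+\cup\mathcal X_u^-$, with $\mathcal X_u^+$ upper-closed and $\mathcal X_u^-$ lower-closed. The map $f$ is defined on $\mathcal X\times\mathcal W_\varepsilon$, where
$$\mathcal W_\varepsilon=[\underline w-\varepsilon\mathbf 1,\ \overline w+\varepsilon\mathbf 1].$$

We call $\mathfrak S$ *$\varepsilon$-safe* if it remains robustly safe when $\mathcal W$ is replaced by $\mathcal W_\varepsilon$.

**Assumption 2 (Sampled Cooperative Flow).** There is an unknown Lipschitz cooperative field $F$ on $\mathcal X\times\mathcal W_\varepsilon$ with $\|F\|\le M$. For each $w\in\mathcal W_\varepsilon$, the set $\mathcal X$ is forward invariant for $\dot x=F(x,w)$, and $f(\cdot,w)$ is the time-$h$ map of this equation.

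The Lipschitz constant may be arbitrarily large and need not be known.

**Assumption 3 (Effective Input).** One of the following two conditions holds for all $x\in\mathcal X$, $\delta\ge0$ and $w$ with $w,w+\delta\mathbf 1\in\mathcal W_\varepsilon$:

(a) $F(x,w+\delta\mathbf 1)\ge F(x,w)+\delta\mathbf 1$;

(b) $f(x,w+\delta\mathbf 1)\ge f(x,w)+h\delta\mathbf 1$.

Additive disturbances satisfy (a). Condition (b) is the strict monotonicity hypothesis of [6], and it allows an input that enters a single equation. A positive gain is normalized to one by rescaling $w$, so $\varepsilon$ measures the margin by its effect on the states.

**Problem 1 (Verification with a Margin).** An algorithm knows $\varepsilon,h,M$ and the sets in Assumption 1. It may adaptively query $f$ at points of $\mathcal X\times\mathcal W_\varepsilon$. With probability at least $2/3$, it must accept if $\mathfrak S$ is $\varepsilon$-safe and reject if $\mathfrak S$ is not robustly safe.

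The *sample complexity* of a class of systems is the least worst-case number of queries with which Problem 1 can be solved on that class.

**Problem 2 (Safe Offset Synthesis).** Given a monotone feedback $\pi$, use trajectory data to find an interval of offsets $\theta$ for which the control $u=\pi(x)+\theta\mathbf 1$ keeps the system safe.

## 3 Robust Verification from Two Trajectories

Assumptions 1–3 are in force throughout this section. The relevant horizon is
$$T_\varepsilon:=\frac{6n}{\varepsilon}\ln\frac{4M}{\varepsilon}.$$
The reflection $(x,w)\mapsto(\mathbf 1-x,-w)$ preserves the assumptions. It therefore suffices to prove the statements that concern upper trajectories.

### 3.1 Dominating Tails under a Constant Stress

For $\delta\in[0,\varepsilon]$, let $\xi(t,\delta)$ solve $\dot x=F(x,\overline w+\delta\mathbf 1)$ from $\overline x_0$, and let $\sigma(t,\delta)=\|\partial_t\xi(t,\delta)\|$ be its speed. By Assumption 3, $\overline x_0$ is an equilibrium for at most one $\delta$. We discard that value, so that $\sigma>0$ by uniqueness of solutions. Define
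$$\rho(t,\delta)=\int_0^t\frac{dr}{\sigma(r,\delta)}\quad\text{in case (a)},\qquad \rho(t,\delta)=\sum_{1\le k\le t/h}\frac{h}{\sigma(kh,\delta)}\quad\text{in case (b)}.$$

**Proposition 1 (Time–Input Exchange).** *For every $t>0$,*
$$\int_0^\varepsilon\sigma(t,\delta)\,\rho(t,\delta)\,d\delta\le n .$$

**Proof:** See Appendix A.1. ∎

The reason is that a small extra input $s$ dominates the effect of running the solution faster or slower by a relative amount $s/\sigma$. By time $t$, it dominates a time shift of $\pm s\rho$. On the other hand, each state increases with $\delta$ by at most one in total. The argument needs arbitrarily small time shifts, and this is where the flow is used.

Since $1/(\sigma\rho)$ is the logarithmic growth rate of $\rho$, Proposition 1 forces $\rho$ to be exponentially large, and the speed exponentially small, for most $\delta$.

**Proposition 2 (Dominating Tails Are Typical).** *Let $K$ be a positive even integer, let $\delta$ be uniformly distributed on $[\varepsilon/4,\varepsilon]$, and set $z=\xi(Kh,\delta)$. Then*
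$$\Pr\big[f(z,\overline w)\le z\big]>1-\frac{T_\varepsilon}{Kh}.$$

**Proof:** See Appendix A.2. ∎

The existence of one such $\delta$ already gives a deterministic result.

**Theorem 1 (Finite Stress Tests Prove Safety Forever).** *Let Assumptions 1–3 hold, and let $K$ be even with $Kh\ge T_\varepsilon$. Let $\overline{\mathbf x}$ start at $\overline x_0$ under the constant input $\overline w+\varepsilon\mathbf 1$, and let $\underline{\mathbf x}$ start at $\underline x_0$ under $\underline w-\varepsilon\mathbf 1$.*

1. *(Dominance) Every trajectory $\mathbf x$ of $\mathfrak S$ satisfies*
$$\underline{\mathbf x}(\min\{k,K\})\le\mathbf x(k)\le\overline{\mathbf x}(\min\{k,K\})\qquad\text{for all }k\ge0.$$
2. *(Soundness) The system is robustly safe if*
$$\overline{\mathbf x}(k)\notin\mathcal X_u^+\quad\text{and}\quad\underline{\mathbf x}(k)\notin\mathcal X_u^-\qquad\text{for all }k\in[0;K].\tag{1}$$
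3. *(Completeness) Every $\varepsilon$-safe system satisfies (1).*

**Proof:** For $k\le K$, part 1 follows from monotonicity. By Proposition 2, some $z=\xi(Kh,\delta)$ with $\delta\in[\varepsilon/4,\varepsilon]$ satisfies $f(z,\overline w)\le z$. Monotonicity gives $\mathbf x(K)\le z\le\overline{\mathbf x}(K)$. If $\mathbf x(k)\le z$, then $\mathbf x(k+1)\le f(z,\overline w)\le z$. This proves the upper bound for all $k\ge K$, and the lower bound follows by reflection.

Part 2 follows from part 1 because $\mathcal X_u^+$ is upper-closed and $\mathcal X_u^-$ is lower-closed. Part 3 holds because both test trajectories start in $\mathcal X_0$ and use inputs in $\mathcal W_\varepsilon$. ∎

### 3.2 Two-trajectory Barrier Certificates

The soundness of test (1) relies on Assumptions 2 and 3. A randomized experiment gives a certificate whose validity relies on monotonicity alone.

**Definition 4 (Stress-and-release Experiment).** Draw $\delta$ uniformly from $[\varepsilon/4,\varepsilon]$. Generate $\overline{\mathbf x}$ from $\overline x_0$ by applying $\overline w+\delta\mathbf 1$ for $K$ steps and then $\overline w$ for one step. Generate $\underline{\mathbf x}$ from $\underline x_0$ by applying $\underline w-\delta\mathbf 1$ for $K$ steps and then $\underline w$ for one step.

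From these data we form truncated dominance functions as in [8]:
$$\mathbb P(x)=\frac1{1+\max\{k\le K\mid x\le\overline{\mathbf x}(k)\}},\qquad \mathbb Q(x)=\frac1{1+\max\{k\le K\mid x\ge\underline{\mathbf x}(k)\}}.$$
Each is given the value $3$ when its index set is empty.

**Theorem 2 (Two Dominance Functions Suffice).** *Let Assumption 1 hold, let $K$ be a positive even integer, and collect data as in Definition 4.*

1. *(Soundness) Suppose that $f$ is SIM and that the data satisfy (1) and*
$$\overline{\mathbf x}(K+1)\le\overline{\mathbf x}(K),\qquad\underline{\mathbf x}(K+1)\ge\underline{\mathbf x}(K).\tag{2}$$
*Then $\mathbb B=\mathbb P+\mathbb Q-2$ is an RBC.*
2. *(Completeness) If Assumptions 2 and 3 hold and $\mathfrak S$ is $\varepsilon$-safe, then (1) and (2) hold with probability at least $1-2T_\varepsilon/(Kh)$.*

**Proof:** The first part adapts the dissipation argument of [8]. Let $w\in\mathcal W$ and $x\le\overline{\mathbf x}(k)$ with $k\le K$. Every input applied along $\overline{\mathbf x}$ is at least $\overline w$, so $f(x,w)\le\overline{\mathbf x}(k+1)$. By (2), $f(x,w)\le\overline{\mathbf x}(\min\{k+1,K\})$. Hence $\mathbb P(f(x,w))\le\mathbb P(x)$, an inequality that is trivial when $\mathbb P(x)=3$. The same holds for $\mathbb Q$.

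On $\mathcal X_0$ we have $\mathbb P,\mathbb Q\le1$. By (1), $\mathbb P=3$ on $\mathcal X_u^+$ and $\mathbb Q=3$ on $\mathcal X_u^-$. Thus $\mathbb B$ is an RBC.

For the second part, (1) follows from $\varepsilon$-safety. Condition (2) follows from Proposition 2, its reflection, and a union bound. ∎

**Remark 1 (Scope of the Guarantees).**

1. *(Cost)* Test (1) needs only an alarm signal from each experiment. The certificate of Theorem 2 needs no partition or optimization. If $Kh\ge4T_\varepsilon$, then $r$ independent repetitions all fail on an $\varepsilon$-safe system with probability at most $2^{-r}$.
2. *(Other cones)* The proofs use the orthant only through Lemma 1 and the bound $q\le(\sum_iq_i)\mathbf 1$ for $q\ge0$. Consider another proper cone for which the comparison principle holds. Replace $\mathbf 1$ in the state space by an interior vector $e$, use its order-unit norm, and let $\mathcal X\subseteq[0,e]$. Then $n$ can be replaced by $\psi(e)$ for any linear $\psi$ with $q\le\psi(q)e$ on the cone. This gives $2$ for the Lorentz cone with $e$ on its axis, and $d$ for positive semidefinite $d\times d$ matrices with $e=I$.

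**Remark 2 (Comparison with the Literature).** Lowering the input to turn an approximate return into a dominated return is the idea of [6, Lemma 3]. That lemma covers general monotone maps with control inputs and finds the return by the pigeonhole principle. Proposition 2 replaces its exponential bound by a linear one for flows. The principle that few members of an ordered family of solutions can be unstable goes back to Hirsch [9]. Proposition 1 is a finite-time form of it that needs no irreducibility. Compared with the robust verification results of [8], we need no tail assumption or known Lipschitz constants. We do need monotonicity in the disturbance, and the ability to set the disturbance and the initial state during the experiment.

## 4 Control Synthesis from Few Trajectories

Let $\pi$ be a Lipschitz monotone feedback, applied in continuous time, and set
$$F^\pi(x,\theta)=F(x,\pi(x)+\theta\mathbf 1),\qquad\theta\in[0,1].$$
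Suppose $F$ satisfies Assumptions 2 and 3(a) on an input box containing all values $\pi(x)+\theta\mathbf 1$. Then so does $F^\pi$, with the scalar input $\theta$.

We address Problem 2 by bisection, starting from $I=[2\varepsilon,1-2\varepsilon]$ and an even $K\ge T_\varepsilon/h$. At the midpoint $\theta$ of $I$, collect $K$ steps from $\overline x_0$ with offset $\theta+2\varepsilon$ and $K$ steps from $\underline x_0$ with offset $\theta-2\varepsilon$.

- If the first trajectory meets $\mathcal X_u^+$, keep the left half of $I$ and repeat.
- Otherwise, if the second meets $\mathcal X_u^-$, keep the right half and repeat.
- Otherwise, return $\Theta=[\theta-\varepsilon,\theta+\varepsilon]$.

**Theorem 3 (Safe Offsets from Few Trajectories).** *Let $\mathcal X,\mathcal X_0,\mathcal X_u$ be as in Assumption 1, let $\varepsilon\le1/6$, and let $F^\pi$ satisfy Assumptions 2 and 3 with $[0,1]$ in place of $\mathcal W_\varepsilon$.*

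1. *If the procedure returns $\Theta$, then every sequence of offsets in $\Theta$ keeps the sampled closed loop safe for all time.*
2. *Suppose all constant offsets in some interval $[\theta^*-3\varepsilon,\theta^*+3\varepsilon]\subseteq[0,1]$ are safe. Then the procedure returns after at most $2\lceil\log_2(1/\varepsilon)\rceil$ trajectories.*

**Proof:** Part 1 is Theorem 1 with $\mathcal W=\Theta$. For part 2, if the first trajectory meets $\mathcal X_u^+$, monotonicity forces $\theta+2\varepsilon>\theta^*+3\varepsilon$, that is, $\theta^*<\theta-\varepsilon$. Likewise, if the second meets $\mathcal X_u^-$, then $\theta^*>\theta+\varepsilon$. Thus $\theta^*$ stays in $I$, and the procedure returns as soon as $|\theta-\theta^*|\le\varepsilon$. In round $r$ we have $|\theta-\theta^*|\le2^{-r}$. ∎

## 5 Sample Complexity

### 5.1 Optimality for Sampled Flows

An algorithm with a simulator can skip transients and choose each query in the light of earlier answers. In the worst case, this freedom saves only a constant factor.

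**Theorem 4 (Optimal Sample Complexity).** *Let $n\ge6$, $M\ge200\varepsilon$ and $hM\le1/4$. The sample complexity $Q^*$ of the class of systems satisfying Assumptions 1–3 obeys*
$$\frac1{600}\cdot\frac{n}{\varepsilon h}\ln\frac M\varepsilon\ \le\ Q^*\ \le\ 16\cdot\frac{n}{\varepsilon h}\ln\frac M\varepsilon .$$
*The deterministic test of Theorem 1 achieves the upper bound. The lower bound already holds for additive disturbances, $\mathcal W=\{0\}$, a single initial state, and an unsafe set given by a threshold on one coordinate.*

**Proof:** See Appendix A.3. ∎

The hard system is a circular buffer of $n-2$ cells. A head pointer fills the cells in turn, and a tail pointer empties them. A positive disturbance speeds up the head and slows down the tail. Overflow is avoided by lowering the working speed by $\Theta(\varepsilon/n)$ after each cell. The speed then takes time $\Theta(\frac n\varepsilon\ln\frac M\varepsilon)$ to fall from order $M$ to order $\varepsilon$. A trap that stops the head can be hidden anywhere in this run, and one query examines at most one hiding place. These systems have large Lipschitz constants, which Assumption 2 permits.

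### 5.2 A Step-size Threshold for Euler Maps

We now replace the exact flow by its Euler discretization.

**Definition 5 (Monotone Euler Systems).** The class $\mathcal E(n,h,\varepsilon,L,M)$ consists of the systems satisfying Assumption 1 for which
$$f(x,w)=x+hF(x,w)$$
is SIM and maps $\mathcal X\times\mathcal W_\varepsilon$ into $\mathcal X$. Here $F$ is Lipschitz, is $L$-Lipschitz in $x$, has $\|F\|\le M$, and satisfies Assumption 3(a).

**Theorem 5 (Linear versus Exponential Sample Complexity).**

1. *(Small steps) If $hLM\le\varepsilon/4$, the conclusions of Theorem 1 hold on $\mathcal E(n,h,\varepsilon,L,M)$ with $T_{\varepsilon/2}$ in place of $T_\varepsilon$. The sample complexity is at most $\frac{24n}{\varepsilon h}\ln\frac{8M}\varepsilon+4$.*
2. *(Large steps) Let $n\ge9$, $2000\varepsilon\le h\le1$ and $N=2^{\lfloor(n-5)/2\rfloor}$. The sample complexity of $\mathcal E(n,h,\varepsilon,2000,1)$ is at least $N/3$. Moreover, this class contains an $\varepsilon$-safe system such that every set of fewer than $N$ of its transitions is consistent with an unsafe system in the class.*

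**Proof:** See Appendix A.4. ∎

**Remark 3 (The Role of Continuous Time).** For $L=2000$ and $M=1$, the dependence on $n$ is at most linear when $h\le\varepsilon/8000$ and at least exponential when $2000\varepsilon\le h\le1$. We have not optimized these constants. The systems in part 2 are SIM and satisfy both conditions of Assumption 3, so Theorem 1 fails for general monotone maps. The obstruction applies to every form of data-driven certificate. In particular, query bounds such as that of [5] cannot hold for all $\varepsilon$-safe monotone maps without further hypotheses.

## 6 Examples

We check the assumptions for population and traffic models of the kind studied in [8]. The examples are analytical.

**Example 1 (Mutualistic Populations).** Consider $\dot x_i=x_i\big(r_i+d_i+(Ax)_i\big)$, where $A$ has nonnegative off-diagonal entries and $d$ perturbs the growth rates. Suppose the bounds on $d$ can be exceeded by $\varepsilon_r$. Suppose also that, for all these inputs, a box $[x_{\min},x_{\min}+D]^n$ with $x_{\min}>0$ is invariant and $\|\dot x\|\le M_0$ on it. After the box is rescaled, Assumption 3(a) holds with $w=d\,x_{\min}/D$. Theorem 1 then applies with
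$$T_\varepsilon=\frac{6nD}{\varepsilon_rx_{\min}}\ln\frac{4M_0}{\varepsilon_rx_{\min}}.$$
Neither $A$, $r$, nor the interaction graph needs to be known.

**Example 2 (A Road with One Inflow).** Consider $\dot x_1=u-\varphi(x_1)$ and $\dot x_i=\varphi(x_{i-1})-\varphi(x_i)$ for $i\ge2$, on $[0,1]^n$. Let $\varphi$ be $C^1$ with $\varphi(0)=0$ and $\varphi'>0$, and let $u\in[0,\varphi(1)]$. The variational equation shows that every $\partial f_i/\partial u$ is positive. By compactness, these derivatives are at least $gh$ for some $g>0$, so Assumption 3(b) holds with $w=gu$. Given such a $g$, two constant-inflow experiments verify safety. For a long road $g$ is very small, so the bound is most useful when the stress can be applied at many places.

## 7 Conclusion

For sampled cooperative flows satisfying Assumptions 1–3, safety with a margin can be certified from two trajectories whose length is linear in the dimension. In the parameter range of Theorem 4, the number of samples is optimal up to an absolute constant. For monotone Euler maps, the guarantee survives steps that are small relative to the margin and can fail exponentially for larger steps. Two questions remain open: whether the logarithm is needed when the Lipschitz constant is of order $M$, and what replaces these bounds when the dynamics are not monotone in the disturbance.

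## Appendix

### A.1 Proof of Proposition 1

Fix $t>0$, $\delta\in[0,\varepsilon)$ and $c>1$. Write $w_\delta=\overline w+\delta\mathbf 1$, and omit $\delta$ from $\sigma$ and $\rho$. We claim that, for both signs and all sufficiently small $s>0$,
$$\xi\big(t\pm s\rho(t),\delta\big)\le\xi(t,\delta+cs).\tag{3}$$

*Case (a).* For $r\in[0,t]$, let $\tau(r)=r\pm s\rho(r)$ and $y(r)=\xi(\tau(r),\delta)$. The speed $\sigma$ is continuous and positive. For small $s$, it follows that $\tau$ is increasing and $\sigma(\tau(r))\le c\,\sigma(r)$ on $[0,t]$. Therefore
$$\dot y=\Big(1\pm\frac s{\sigma(r)}\Big)F(y,w_\delta)\le F(y,w_\delta)+cs\mathbf 1\le F(y,w_{\delta+cs}).$$
Since $y(0)=\overline x_0$, Lemma 1 gives (3).

*Case (b).* Write $\rho_k=\rho(kh)$. We first prove (3) at the times $kh$ by induction. For $k=0$, both sides equal $\overline x_0$. If (3) holds at time $kh$, monotonicity of $f$ and Assumption 3(b) give
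$$\xi\big((k+1)h\pm s\rho_k,\delta\big)+hcs\mathbf 1\le\xi\big((k+1)h,\delta+cs\big).$$
Replacing $\rho_k$ by $\rho_{k+1}$ shifts the time on the left by $sh/\sigma((k+1)h)$. For small $s$, this moves the solution by at most $hcs$ in norm. Hence (3) holds at time $(k+1)h$. For $t\in[kh,(k+1)h)$ we have $\rho(t)=\rho_k$, and Lemma 1 carries (3) from $kh$ to $t$.

The map $\delta\mapsto\xi(t,\delta)$ is Lipschitz, hence differentiable almost everywhere. At a point of differentiability, subtract $\xi(t,\delta)$ from (3), divide by $s$, and let $s\to0$ and then $c\to1$. This gives
$$\rho(t,\delta)\,|\partial_t\xi_i(t,\delta)|\le\partial_\delta\xi_i(t,\delta),\qquad i\in[1;n].$$
Summing over $i$ and integrating over $\delta$,
$$\int_0^\varepsilon\sigma\rho\,d\delta\le\sum_{i=1}^n\big(\xi_i(t,\varepsilon)-\xi_i(t,0)\big)\le n.\qquad∎$$

### A.2 Proof of Proposition 2

Let $T=Kh/2$, $\lambda=\ln(4M/\varepsilon)>1$ and $P=\sigma\rho$. Define two functions of $\delta$, denoted $\bar P$ and $\bar\sigma$.

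- In case (a), $\bar P$ is the mean of $P$ over $[T,2T]$, and $\bar\sigma=\sigma(2T)$.
- In case (b), $\bar P$ is the mean of $P(kh)$ over $k\in[K/2+1;K]$, and $\bar\sigma$ is the mean of $\sigma$ over $[2T,2T+h)$. Note that $\rho$ is constant on this last interval.

Set $Z=\bar P+\bar\sigma\rho(2T)$. Proposition 1 and Tonelli's theorem give $\int_0^\varepsilon Z\,d\delta\le2n$.

In case (a), $\partial_t\ln\rho=1/P$. In case (b), for $k\ge2$,
$$\ln\frac{\rho_k}{\rho_{k-1}}\ge1-\frac{\rho_{k-1}}{\rho_k}=\frac h{P(kh)}.$$
In both cases, the inequality between arithmetic and harmonic means gives
$$\ln\frac{\rho(2T)}{\rho(T)}\ge\frac T{\bar P}\ge\frac TZ.$$
Since $\rho(T)\ge T/M$, we obtain
$$\bar\sigma\le\frac Z{\rho(2T)}\le M\,\frac ZT\,e^{-T/Z}.$$
Thus $Z\le T/\lambda$ implies $\bar\sigma\le Me^{-\lambda}=\varepsilon/4$. By Markov's inequality,
$$\Pr[Z>T/\lambda]\le\frac4{3\varepsilon}\cdot\frac{2n\lambda}T=\frac{16n\lambda}{3\varepsilon Kh}<\frac{T_\varepsilon}{Kh}.$$

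It remains to show that $\bar\sigma\le\varepsilon/4\le\delta$ implies $f(z,\overline w)\le z$. In case (a),
$$F(z,\overline w)\le F(z,w_\delta)-\delta\mathbf 1\le0,$$
and Lemma 1 applies to the constant curve $z$. In case (b),
$$f(z,\overline w)\le f(z,w_\delta)-h\delta\mathbf 1\le z+h(\bar\sigma-\delta)\mathbf 1\le z.\qquad∎$$

### A.3 Proof of Theorem 4

The test of Theorem 1 uses $2K\le2T_\varepsilon/h+4$ queries. Under the stated restrictions, this is at most $\frac{16n}{\varepsilon h}\ln\frac M\varepsilon$. For the lower bound we use a standard indistinguishability argument.

**Lemma 2 (Hidden Variant).** *Let $f,f^1,\dots,f^N$ share the same specification. Suppose that Problem 1 requires one answer for $f$ and the opposite answer for every $f^r$. Suppose also that, at each query, at most one $f^r$ differs from $f$. Then at least $N/3$ queries are needed.*

**Proof:** Run an algorithm with at most $Q$ queries on $f$. For each random seed, its queries distinguish at most $Q$ variants from $f$. Hence some variant is distinguished with probability at most $Q/N$. When it is not distinguished, the runs on it and on $f$ coincide. The two acceptance probabilities differ by at least $1/3$, so $Q/N\ge1/3$. ∎

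**Step 1: The buffer system.** Set
$$m=n-2\ge4,\qquad V=M-\varepsilon,\qquad\kappa=\frac{4\varepsilon}{m-1},\qquad v_j=M-2\varepsilon-j\kappa.$$
Let $J$ be the largest index with $v_J\ge8\varepsilon$. Then $J\ge m$, $\kappa<2\varepsilon$ and $m\kappa<6\varepsilon$.

The coordinates $x_1,\dots,x_m$ are the *cells*. *Job* $j\in[1;J]$ uses the cell $i(j)\equiv j\pmod m$, and we write $y_j=x_{i(j)}$. The *head* and *tail* pointers are
$$b=\frac{x_{n-1}-1/2}\eta,\qquad a=\frac{1/2-x_n}\eta.$$
The parameter $\eta>0$ is chosen last and is sufficiently small. Constants in $O(\eta)$ may depend on $n,M,\varepsilon$.

Let $\operatorname{sat}(s)=\max\{-1,\min\{1,s\}\}$, and define two switches:

- $\operatorname{on}(s)=\operatorname{sat}(8s+5)$, which equals $-1$ for $s\le-3/4$ and $1$ for $s\ge-1/2$;
- $\operatorname{free}(s)=\operatorname{sat}(16|s|-3)$, which equals $-1$ for $|s|\le1/8$ and $1$ for $|s|\ge1/4$.

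With $j$ ranging over $[1;J]$, put
$$\begin{aligned}
E_j&=\min\{V\operatorname{on}(b-j),\ \varepsilon-v_j\operatorname{on}(a-j)\},\\
G_i&=\max_{j:\,i(j)=i}E_j,\qquad i\in[1;m],\\
G_{n-1}&=V\min_j\max\{\operatorname{free}(b-j),\ \operatorname{sat}(3-(1-y_j)/\eta)\},\\
G_n&=-V\min_j\max\{\operatorname{free}(a-j),\ \operatorname{sat}(3-y_j/\eta)\}.
\end{aligned}$$
Finally, clip each $G_i$, $i\in[1;n]$, to the interval $[\varepsilon-Mx_i/\eta,\ M(1-x_i)/\eta-\varepsilon]$. This changes nothing when $x_i\in[\eta,1-\eta]$, and it makes $\mathcal X$ invariant for $\dot x=G(x)+w$ when $\|w\|\le\varepsilon$. For small $\eta$, clipping does not affect a pointer in $[-m,J+1]$.

Each $G_i$ is Lipschitz and nondecreasing in the coordinates other than $x_i$, and $\|G\|\le V$. Thus $F(x,w)=G(x)+w$ satisfies Assumptions 2 and 3(a) with $\mathcal W=\{0\}$. The initial state has $y_1=1$, all other cells equal to $0$, $b=3/2$ and $a=1/2$. The unsafe set is $\mathcal X_u=\{b\ge J+1/2\}$.

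Under every input in $\mathcal W_\varepsilon$, pointers in $[-m,J+1]$ obey three rules.

- A pointer at distance at least $1/4$ from $[1;J]$ increases at rate at least $(V-\varepsilon)/\eta$. Such levels are crossed only upward. In particular, $\mathcal X_u$ is invariant.
- The head decreases on $[j-1/8,j+1/8]$ while $y_j\le1-4\eta$. It crosses $[j-1/2,j+1/2]$ in time $O(\eta)$ while $y_j\ge1-2\eta$.
- The tail decreases on $[j-1/8,j+1/8]$ while $y_j\ge4\eta$. It crosses $[j-1/2,j+1/2]$ in time $O(\eta)$ while $y_j\le2\eta$.

**Step 2: The run under a constant input.** Let $w=\delta\mathbf 1$ with $\delta\in\{0,\varepsilon\}$. Call a state *orderly* if
$$\begin{aligned}
a>j-\tfrac34&\ \Rightarrow\ b\ge j+\tfrac12&&(j\in[1;J]),\\
b>j+m-\tfrac34&\ \Rightarrow\ a\ge j+\tfrac12&&(j\in[1;J-m]).
\end{aligned}$$
The initial state is orderly. As long as the run is orderly, job $j\ge2$ proceeds as follows.

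When $b$ reaches $j-3/4$, we have $y_j\le4\eta$. Indeed, the cell is either unused or was emptied by job $j-m$, and all its terms have been at most $-7\varepsilon$ since then. After a further time $O(\eta)$, we have $G_{i(j)}=E_j=v_j+\varepsilon$, because the terms of earlier jobs are negative and those of later jobs equal $-V$. The head therefore moves from $j-1/2$ to $j+1/2$ in time $1/(v_j+\varepsilon+\delta)+O(\eta)$.

The cell stays above $1-4\eta$ until $a$ reaches $j-3/4$. After a further time $O(\eta)$, we have $G_{i(j)}=-(v_j-\varepsilon)$, because $v_j$ is smaller than the speeds of earlier jobs. The tail therefore moves from $j-1/2$ to $j+1/2$ in time $1/(v_j-\varepsilon-\delta)+O(\eta)$, and it leaves $y_j\le4\eta$. This also holds for job $1$, whose cell starts full.

Up to $O(\eta)$, the head and tail thus finish job $j$ at the times
$$B_j=\sum_{k=2}^j\frac1{v_k+\varepsilon+\delta},\qquad A_j=\sum_{k=1}^j\frac1{v_k-\varepsilon-\delta}.$$
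Since $\kappa<2\varepsilon$, we have $v_{k-1}-\varepsilon-\delta<v_k+\varepsilon+\delta$. Since $(m-1)\kappa=4\varepsilon$, we have $v_k-\varepsilon-\delta\ge v_{k+m-1}+\varepsilon+\delta$. Hence
$$B_j<A_{j-1}\quad(j\ge2),\qquad A_j\le B_{j+m-1}-B_{m-1}<B_{j+m-1}\quad(j\le J-m).\tag{4}$$

Suppose the run first ceases to be orderly at a time $t$ before it reaches $\mathcal X_u$. There are two possibilities.

- For some $j\ge2$, $a(t)=j-3/4$ and $b(t)<j+1/2$. Then $A_{j-1}-O(\eta)\le t\le B_j+O(\eta)$.
- For some $j\le J-m$, $b(t)=j+m-3/4$ and $a(t)<j+1/2$. Then $B_{j+m-1}-O(\eta)\le t\le A_j+O(\eta)$.

Both contradict (4) for small $\eta$. So the run stays orderly and reaches $\mathcal X_u$. The case $\delta=0$ shows that the system is not robustly safe. The case $\delta=\varepsilon$ shows that, for each $j\in[2;J]$, the stressed run passes through a state with
$$b=j-\tfrac12,\qquad y_j=O(\eta),\qquad a\ge j-m+\tfrac12.\tag{5}$$

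**Step 3: Safe variants.** A *trap* is a pair $(j,\ell)$ with $j\in[2;J]$ and
$$\ell\in\{\tfrac14+3v_jhr\mid r=0,1,2,\dots\},\qquad\ell\le\tfrac12.$$
Define $G^{j,\ell}$ in the same way as $G$, but with $E_j$ replaced by
$$\min\Big\{E_j,\ V\max\big\{\operatorname{sat}(2|y_j-\ell|/\eta-1),\ \operatorname{sat}(16(b-j)-1)\big\}\Big\}.$$
The new term depends on the cell's own coordinate and is nondecreasing in $b$. Hence the variant satisfies the same assumptions, and $G^{j,\ell}\le G$.

Consider the lower-closed set
$$\mathcal D=\{y_j\le\ell,\ b\le j,\ a\ge j-m+\tfrac12\}.$$
It is invariant for the variant under all inputs in $\mathcal W_\varepsilon$, because the field points strictly inward on each of its three faces.

- On $y_j=\ell$, the modified term and the terms of later jobs equal $-V$, and those of earlier jobs are at most $-7\varepsilon$.
- On $b=j$, the head decreases because $y_j\le1/2$.
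- On $a=j-m+1/2$, the tail increases.

By Lemma 1, every solution of the variant from the initial state lies below the stressed run of $G$. By (5), it belongs to $\mathcal D$ when that run has $b=j-1/2$, and until then its head is at most $j-1/2$. Since $\mathcal D\cap\mathcal X_u=\emptyset$, the variant is $\varepsilon$-safe.

**Step 4: One query detects at most one trap.** Say that $(j,\ell)$ is *active* at $x$ if $G^{j,\ell}(x)\ne G(x)$. In that case $E_j$ strictly exceeds the new term and all other terms of its cell. It follows that
$$|y_j-\ell|<\eta,\qquad j-\tfrac34<b<j+\tfrac18.\tag{6}$$
If $j>m$, it also follows that $a>j-m-3/4$, since otherwise $E_{j-m}=v_{j-m}+\varepsilon>E_j$.

Consider any solution of $\dot x=G(x)+w$ on $[0,h]$. Suppose $(j,\ell)$ is active at time $t_1$ and $(j',\ell')$ at time $t_2\ge t_1$. Since $hM\le1/4$, we have $y_j\le3/4+\eta<1-4\eta$ on $[t_1,h]$. The pointer rules then keep $b$ in $[j-3/4,j+1/8]$, so $j'=j$ by (6).

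We next bound the speed of $y_j$ on $[t_1,h]$. If $j\le m$, then $|G_{i(j)}|\le V\le v_j+m\kappa+\varepsilon$. If $j>m$, the tail stays above $j-m-3/4$, so the terms of jobs $j-2m,j-3m,\dots$ are negative. The remaining terms are at most $v_{j-m}+\varepsilon$, and $E_{j-m}\ge-(v_{j-m}-\varepsilon)$. Again $|G_{i(j)}|\le v_j+m\kappa+\varepsilon$.

Including the input, we get $|\dot y_j|\le v_j+8\varepsilon\le2v_j$. For $\eta<4\varepsilon h$, therefore,
$$|\ell'-\ell|\le2v_jh+2\eta<3v_jh,$$
so $\ell'=\ell$. Thus at most one trap is active along the solution. The same curve solves the equation of every other variant, and those variants answer the query exactly as the buffer system does.

**Step 5: Counting.** We have $v_1\ge M-4\varepsilon$ and $v_J<10\varepsilon$, so $v_1/v_J\ge\sqrt{M/\varepsilon}$ when $M\ge200\varepsilon$. The number of traps satisfies
$$N\ge\sum_{j=2}^J\frac1{12v_jh}\ge\frac1{12\kappa h}\ln\frac{v_1}{v_J}\ge\frac{n-3}{96\,\varepsilon h}\ln\frac M\varepsilon\ge\frac n{192\,\varepsilon h}\ln\frac M\varepsilon.$$
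Lemma 2 completes the proof. ∎

### A.4 Proof of Theorem 5

**Part 1.** Since $f$ is SIM, $F$ is cooperative. Since $f$ maps into $\mathcal X$, we have $F_i\ge0$ on $x_i=0$ and $F_i\le0$ on $x_i=1$. Hence $\mathcal X$ is invariant for the exact flow of $F$, and its time-$h$ map satisfies Assumptions 2 and 3(a).

The piecewise linear interpolation $y$ of an Euler trajectory satisfies
$$\|\dot y-F(y,\mathbf w(k))\|\le hLM\le\varepsilon/4$$
on the $k$th step. For inputs in $\mathcal W$, this gives $\dot y\le F(y,\overline w+\frac\varepsilon4\mathbf 1)$. For the input $\overline w+\varepsilon\mathbf 1$, it gives $\dot y\ge F(y,\overline w+\frac{3\varepsilon}4\mathbf 1)$.

Apply Theorem 1 to the exact flow, with disturbance set $\mathcal W_{\varepsilon/4}$ and margin $\varepsilon/2$. Together with Lemma 1, it yields, for $k\ge K$,
$$\mathbf x(k)\le\xi(kh,\varepsilon/4)\le\xi(Kh,3\varepsilon/4)\le\overline{\mathbf x}(K),$$
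where $\mathbf x$ and $\overline{\mathbf x}$ are the Euler trajectories. The remaining claims follow as in Theorem 1.

**Part 2.** We place a long cycle in an unordered subspace, in the spirit of [10], and make it attracting by a McShane-type extension [12]. Let $n=2m+5$ with $m\ge2$, so that $N=2^m$. For even $n$, add a decoupled coordinate with field $1/2-x_i+w_i$.

*A long separated curve.* Let $(c_j)_{j\in\mathbb Z/N\mathbb Z}$ be a Gray code, that is, a Hamiltonian cycle of the cube $\{0,1\}^m$. For integers $j$ and $r\in[0,1]$, define
$$c(j+r)=c_j+\sin^2(\pi r/2)\,(c_{j+1}-c_j),\qquad\gamma(t)=\big(\cos2\pi t,\ \sin2\pi t,\ c(t)\big).$$
Then $\|\gamma\|\le1$, $\|\gamma'\|\le2\pi$, and $\gamma'$ is $4\pi^2$-Lipschitz. With $\Delta(t,s)=\min\{1,\operatorname{dist}(t-s,N\mathbb Z)\}$, we claim that
$$\|\gamma(t)-\gamma(s)\|\ge\Delta(t,s)/6.\tag{7}$$

Let $k$ be an integer not divisible by $N$. The points $c(s)$ and $c(s+k)$ lie on distinct edges, at a common distance $\mu\le1/2$ from two distinct vertices. Their distance is therefore at least $1-2\mu$. It equals $1$ if the edges are parallel and is at least $\mu$ otherwise. So it is at least $1/3$.

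Now write $t-s=k+r$ with $k$ an integer and $|r|\le1/2$. The first two coordinates of $\gamma$ give a distance of at least $2|r|$, which proves (7) if $N$ divides $k$. Otherwise, the remaining coordinates give at least $1/3-2|r|$. The larger of the two bounds is at least $1/6$, which proves (7).

*An attracting cycle.* Let $R=\lceil1/h\rceil$, so that $h/2\le1/R\le h$. For $k\in\mathbb Z/NR\mathbb Z$, define points of $\mathbb R^{2m+4}$ by
$$p_k=\tfrac12\mathbf 1+\tfrac1{32}\big(\gamma(k/R),-\gamma(k/R)\big),\qquad q_k=p_k+\frac{p_{k+1}-p_k}h.$$
All entries of $q_k$ lie in $[1/4,3/4]$. Let $d(p,y)=\max_i(p_i-y_i)^+$ and $\Delta_{kl}=\Delta(k/R,l/R)$. For $k\ne l$, the derivative bounds and (7) give
$$\Delta_{kl}\ge\frac h2\ge1000\varepsilon,\qquad\|q_k-q_l\|\le2\Delta_{kl},\qquad d(p_k,p_l)=\|p_k-p_l\|\ge\frac{\Delta_{kl}}{192}.$$
Taking maxima componentwise, define the monotone map
$$H(y)=\max\Big\{\tfrac14\mathbf 1,\ \max_k\big[q_k-768\,(d(p_k,y)-\varepsilon)^+\mathbf 1\big]\Big\}.$$
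If $\|y-p_l\|\le\varepsilon$ and $k\ne l$, then
$$d(p_k,y)-\varepsilon\ge\frac{\Delta_{kl}}{192}-2\varepsilon\ge\frac{\Delta_{kl}}{384}.$$
The $k$th term is then at most $q_l$, and so $H(y)=q_l$. Consequently, for $\|w\|\le\varepsilon$, the update $y'=(1-h)y+h(H(y)+w)$ satisfies
$$\|y'-p_{l+1}\|=\|(1-h)(y-p_l)+hw\|\le\varepsilon.$$
A trajectory from $p_0$ thus stays within $\varepsilon$ of the cycle, and follows it exactly when $w=0$.

*A hidden alarm.* Write $x=(y,x_n)$, and set
$$g(y)=\max_{i\le m+2}(y_i+y_{i+m+2}-1),\qquad H_n(y)=\min\big\{\tfrac34,\ \tfrac14+768\,(g(y)-2\varepsilon)^+\big\}.$$
The base system has $F(x,w)=(H(y),H_n(y))-x+w$ and $\mathcal W=\{0\}$. Its initial state is $(p_0,1/4)$, and $\mathcal X_u=\{x_n\ge1/4+h/2\}$. For $j\in[0;N-1]$, variant $j$ replaces $H_n$ by
$$H_n^j(y)=\max\big\{H_n(y),\ \tfrac34-768\,d(p_{jR},y)\big\}.$$
The maps $H,H_n,H_n^j$ are monotone and $1536$-Lipschitz, with entries in $[1/4,3/4]$. Since $h\le1$, all these systems belong to $\mathcal E(n,h,\varepsilon,2000,1)$.

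Within $\varepsilon$ of the cycle we have $g\le2\varepsilon$. In the base system, therefore, $x_n\le1/4+\varepsilon$ at all times, and this system is $\varepsilon$-safe. In variant $j$ with $w=0$, we always have $x_n\ge1/4$, and $H_n^j=3/4$ at step $jR$. The next state is unsafe.

Finally, $H_n^j(y)\ne H_n(y)$ requires
$$d(p_{jR},y)<\frac1{1536},\qquad g(y)<2\varepsilon+\frac1{1536}.$$
Suppose this holds for two indices $j\ne j'$. A bit in which $c_j$ and $c_{j'}$ differ then gives $g(y)>1/32-2/1536$, which contradicts the second inequality because $\varepsilon\le1/2000$. Hence each query distinguishes at most one variant from the base system. Fewer than $N$ transitions leave some unsafe variant consistent with the data, and Lemma 2 gives the bound $N/3$. ∎
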